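# Optimal First-Order Complexity of Linear-Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of the cost and of its Euclidean gradient are needed to solve the continuous-time linear-quadratic regulator (LQR) from an arbitrary stabilizing gain. Let $\kappa$ be the condition number of the Hessian at the optimal gain, and let $\Gamma$ be the initial optimality gap measured in coordinate-free units.

For state-feedback LQR (SLQR), we give a deterministic method that reaches relative accuracy $\epsilon$ with
$$\mathcal O\Big(\sqrt\kappa\,\big[(1+\Gamma)^6\log(2\kappa)+\log(1/\epsilon)\big]\Big)$$
queries, all at stabilizing gains. The hidden constant is absolute. We also prove the lower bound $\Omega(\sqrt\kappa\log(1/\epsilon))$ for every $\Gamma>0$. Hence, for each fixed $\Gamma$, the dimension-free complexity of SLQR has Nesterov's exponent $1/2$, including in the nonconvex phase. The upper bound extends to indefinite and Markovian jump problems.

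For output-feedback LQR (OLQR), a one-procedure method finds a point that is $\epsilon$-stationary in the natural-gradient norm with $\mathcal O((1+\Gamma)^5\sqrt\kappa\,\epsilon^{-7/4})$ plain gradients. Both methods use a dilated copy of the cost as a proximal term.

**Keywords:** linear-quadratic regulator, accelerated optimization, oracle complexity, restarting rule

## 1 Introduction

Gradient descent over the feedback gain solves SLQR at a linear rate, because the cost satisfies the Polyak–Łojasiewicz (PL) condition [2, 3, 4]. Its iteration bound is proportional to a condition number. Feng and Ni [1] raised the question of whether a first-order method can replace this number by its square root, as Nesterov's method does for convex functions.

They obtained this order for a restarted Heavy-ball method. However, their estimate has an unquantified prefactor and assumes a bound on the number of restarts. It describes the eventual rate, but does not bound the time spent in the nonconvex region.

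That time is the main difficulty. The PL condition alone permits no acceleration [5], and the SLQR cost can increase along the segment from the current gain to the optimal one (Example 1). This paper shows that the nonconvex region can still be crossed in about $\sqrt\kappa$ queries, in any dimension.

### 1.1 Related Works

**State feedback LQR:** Linear convergence of gradient descent is proved in [2, 3, 4]. Discrete-time indefinite and Markovian jump problems are treated in [18, 17]. Natural gradient methods, Gauss–Newton methods and convex reparameterizations can be faster, but they use the state covariance or the model. As in [1], we allow only the cost and its gradient.

**Acceleration without convexity:** Under the PL condition, Heavy-ball has an accelerated local rate [6]. Global accelerated rates are known under quasar-convexity [7] and under a gradient aiming condition [8]. SLQR satisfies neither in general.

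For general nonconvex functions, an $\epsilon$-stationary point can be found with about $\epsilon^{-7/4}$ gradients if the Hessian is Lipschitz [9, 10, 11], and with about $\epsilon^{-5/3}$ if the third derivative is Lipschitz [10]. See [13] for lower bounds. To halve the SLQR gap through the PL condition, the gradient must be reduced to relative size $\kappa^{-1/2}$. Even with the estimates of Section 3, these results therefore give only $\kappa^{7/8}$ and $\kappa^{5/6}$.

**Output feedback LQR:** Gradient descent reaches a stationary point at the rate $\epsilon^{-2}$ [3]. The two-procedure method of [1], built on [9], has rate $\epsilon^{-7/4}\log(1/\epsilon)$ under assumptions on its own iterates and restarts. That paper asks for a one-procedure method, and for extensions to Markovian jump and indefinite problems.

The contributions of this paper are the following.

1. We give dimension-free bounds on the sublevel sets and the first three derivatives of the cost in a natural metric (Theorem 1). They involve a single scalar and do not involve $\|A\|$.

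2. We introduce *self-regularized momentum*, which applies momentum to $f(K+V)+\eta f(K+\sigma V)$. For any smooth function with a bounded sublevel set, it finds approximately stationary points in a metric that it does not know. The price is the square root of the condition number of that metric (Theorem 2). Feasibility and the number of restarts are proved.

3. For SLQR we obtain a global, non-asymptotic $\sqrt\kappa$ bound (Theorem 3) and a lower bound (Theorem 4). For fixed $\Gamma$ they agree up to a factor $\log\kappa$, and up to a constant when $\epsilon\le1/\kappa$. The upper bound also holds for indefinite and Markovian jump problems (Theorem 5).

4. For OLQR we obtain the bound $\sqrt\kappa\,\epsilon^{-7/4}$ in the natural-gradient norm (Theorem 6). The rate of [1, 9] gives $\kappa^{7/8}\epsilon^{-7/4}$ for the same guarantee.

*Notation.* The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle U,V\rangle={\rm Tr}(U^{\rm T}V)$. For a positive definite operator $H$, put $\|V\|_H^2=\langle V,HV\rangle$; the dual norm is $\|\cdot\|_{H^{-1}}$. We write $\pm U\preceq V$ for $-V\preceq U\preceq V$. Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are absolute.

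## 2 Problem Formulation

Consider $\dot x=Ax+Bu$, $y=Cx$, with $\mathbb E\,x(0)x(0)^{\rm T}=\Sigma$ and feedback $u=-Ky$. The case $C=I$ is SLQR, and the general case is OLQR. Let $\mathcal S$ be the set of gains for which $A_K=A-BKC$ is Hurwitz. For $K\in\mathcal S$, the cost $\mathbb E\int_0^\infty(x^{\rm T}Qx+u^{\rm T}Ru)\,{\rm d}t$ equals
$$f(K)={\rm Tr}\big((Q+C^{\rm T}K^{\rm T}RKC)Y_K\big),\qquad A_KY_K+Y_KA_K^{\rm T}+\Sigma=0 .$$

**Assumption 1.** $Q,R,\Sigma\succ0$, the matrix $C$ has full row rank, and a gain $K_0\in\mathcal S$ is given.

Let $X_*$ be the stabilizing solution of the algebraic Riccati equation. Put
$$K^*=R^{-1}B^{\rm T}X_*,\qquad A_*=A-BK^*,\qquad f^*={\rm Tr}(X_*\Sigma),$$
and let $Y_*$ solve $A_*Y_*+Y_*A_*^{\rm T}+\Sigma=0$. These symbols refer to optimal *state* feedback, also when $C\ne I$. Completing the square gives
$$f(K)=f^*+{\rm Tr}\big(R\,(KC-K^*)\,Y_K\,(KC-K^*)^{\rm T}\big).\tag{1}$$

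Define an operator on gains and two scalars by
$$H(V)=R\,V\,CY_*C^{\rm T},\qquad \beta=\lambda_{\max}(\Sigma^{-1}BR^{-1}B^{\rm T}),\qquad \tau=\lambda_{\max}(\Sigma^{-1}Y_*).$$
For SLQR, (1) shows that $\nabla^2f(K^*)=2H$. The scalar $\beta$ compares control authority with excitation, and $\tau$ is a time constant of the optimal closed loop.

**Definition 1.** An instance *has parameters* $\mu,L,\Delta,\Gamma>0$ if
$$\mu I\preceq H\preceq LI,\qquad f(K_0)-f^*\le\Delta,\qquad \beta\tau\Delta\le\Gamma .$$
We put $\kappa=L/\mu$. A *first-order method* receives $K_0$ and these four numbers. It has no other access to the problem than queries of $f$ or $\nabla f$. A query outside $\mathcal S$ returns $+\infty$.

Every instance satisfying Assumption 1 has such parameters. The product $\beta\tau(f(K_0)-f^*)$ is unchanged by linear changes of state, input and output coordinates, and by rescaling time or cost. Thus $\Gamma$ measures how far the initial gain is from optimal, while poor scaling enters through $\kappa$. Stiff dynamics can also make $\kappa$ large with $\Gamma$ fixed (Example 2). The method does not know $H$.

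## 3 Properties of $f(K)$ and Its Sublevel Sets

For $\alpha>0$, let $\mathcal S_\alpha=\{K\in\mathcal S: f(K)\le f^*+\alpha\}$.

**Theorem 1.** Let $\nu>0$ satisfy $\nu\ge\beta\tau$, and put $\rho=2+4\nu\alpha$. The following assertions hold.

1. For $K\in\mathcal S_\alpha$, we have $\rho^{-1}Y_*\preceq Y_K\preceq\rho Y_*$.
2. The set $\mathcal S_\alpha$ is compact, and its diameter in $\|\cdot\|_H$ is at most $2\sqrt{\rho\alpha}$.
3. On $\mathcal S_\alpha$, the multilinear forms $\nabla f$, $\nabla^2f$ and $\nabla^3f$ have norms, with respect to $\|\cdot\|_H$, at most
$$2\rho^{3/2}\sqrt\alpha,\qquad 5\rho^3,\qquad 14\rho^{9/2}/\sqrt\alpha .$$
4. If $C=I$, then $\|\nabla f(K)\|_{H^{-1}}\ge\dfrac2\rho\sqrt{f(K)-f^*}$ on $\mathcal S_\alpha$.

*Proof.* See Section 9.1. ∎

**Remark 1.** Assertion 3 is a coordinate-free counterpart of the smoothness bound in [3] and the Lipschitz Hessian bound in [1]. Suppose $C=I$ and $\mu,L$ are the extreme eigenvalues of $H$. Then the ratio of the Euclidean smoothness and PL constants on $\mathcal S_\alpha$ lies between $\kappa$ and $\frac52\rho^5\kappa$. For fixed $\Gamma$, our $\kappa$ is therefore comparable to the condition number that governs gradient descent.

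## 4 An Acceleration Framework in an Unknown Metric

Suppose momentum runs for $T$ steps without lowering the objective much. Then the *average* of the $T$ gradients is of order $1/T$, and convexity is not needed for this. With $T$ of order $\sqrt\kappa$, the average is small even in $\|\cdot\|_{H^{-1}}$.

To deduce that a single gradient is small, the $T$ points must be close to each other in $\|\cdot\|_H$. The penalty $\|V\|_H^2$ would ensure this, but it is not available. A Euclidean trust region would also ensure it, but it blocks motion in the flat directions of $H$.

We use the cost itself. If $f(K+\sigma V)$ is moderate, then $K+\sigma V$ lies in a sublevel set, and so $\|V\|_H$ is of order $1/\sigma$.

### 4.1 Self-Regularized Momentum

In this subsection and the next, $f$ is any function with the following properties. The sets $\mathcal S_\alpha$ are defined as before.

**Assumption 2.** The function $f$ is $\mathcal C^2$ on an open set $\mathcal S$, with $f\ge f^*$ and $f(K_0)\le f^*+\Delta$. For some $H$ with $\mu I\preceq H\preceq LI$, the set $\mathcal S_{4\Delta}$ is compact and has $H$-diameter at most $D$. On this set,
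$$\|\nabla f\|_{H^{-1}}\le G,\qquad \pm\nabla^2f\preceq\frac{2G^2}{\Delta}H .$$

Given a dilation $\sigma\ge1$ and a weight $\eta\in(0,1]$, set
$$P=\eta\Delta,\qquad \Lambda=\frac{2LG^2}{\Delta}(1+\eta\sigma^2),\qquad T=\left\lceil4\sqrt{\kappa\Big(1+\frac1{\eta\sigma^2}\Big)}\right\rceil .\tag{2}$$

**Algorithm 1: Self-Regularized Momentum (SRM)**

**Given:** $K=K_0$, the numbers $\sigma,\eta$, and $P,\Lambda,T$ from (2).

1. Start a round. Set $V=0$, $p=0$ and
$$\phi(V)=f(K+V)+\eta f(K+\sigma V).$$
2. For $k=1,\dots,T$:
   - **(a)** While $\phi(V-p)\le\phi(V)-P/T$, set $V\leftarrow V-p$.
   - **(b)** Set $[a,b]=[0,1]$. Repeat $\lceil\log_2(8T)\rceil$ times: with $\theta=(a+b)/2$, set $a\leftarrow\theta$ if $\phi(V-\theta p)\le\phi(V)-\theta P/T$, and $b\leftarrow\theta$ otherwise.
   - **(c)** Set $V\leftarrow V-ap$. Record $W_k=V$ and $g_k=\nabla\phi(W_k)$.
   - **(d)** Set $V\leftarrow V-g_k\big/\max\{\Lambda,\ \tfrac12\|g_k\|_F\sqrt{\Lambda/P}\}$, and then $p\leftarrow p+g_k/\Lambda$.
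3. **Return** $\bar K=K+\frac1T\sum_{k=1}^TW_k$.

The following restarting rule is checked after every assignment to $V$:
$$\text{if } f(K+V)\le f(K)-P,\text{ then set }K\leftarrow K+V\text{ and go to step 1.}\tag{3}$$

### 4.2 Convergence Analysis

The potential argument below goes back to Nemirovski [14], and bisection is used for a similar purpose in [7]. The new ingredient is the second term of $\phi$, together with the rule (3).

**Theorem 2.** Under Assumption 2, SRM queries only points of $\mathcal S_{4\Delta}$ and restarts at most $1/\eta$ times. Each round uses at most $2T$ gradients and $\mathcal O(T\log T)$ values of $f$. In the last round, $f(K)\le f(K_0)$ and
$$\max_k\|W_k\|_H\le\frac D\sigma,\qquad \Big\|\frac1T\sum_{k=1}^T\nabla f(K+W_k)\Big\|_{H^{-1}}\le2\eta\sigma G .\tag{4}$$

*Proof.* Every restart lowers $f(K)$ by at least $P=\eta\Delta$. Hence there are at most $1/\eta$ restarts, and each round starts with $K\in\mathcal S_\Delta$. Fix one round.

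*Step 1: confinement.* Call $V$ *admissible* if $K+V$ and $K+\sigma V$ belong to $\mathcal S$, and
$$\phi(V)\le\phi(0),\qquad f(K+V)>f(K)-P .$$
Subtracting these inequalities gives $f(K+\sigma V)<f(K)+\Delta$. The first inequality also gives
$$f(K+V)\le f(K)+\eta(f(K)-f^*)\le f(K)+\Delta .$$
Thus both points lie in $\mathcal S_{2\Delta}$. Using the diameter bound and $f(K+\sigma V)\ge f^*\ge f(K)-\Delta$, we obtain
$$\|V\|_H\le D/\sigma,\qquad \phi(V)>\phi(0)-2P.\tag{5}$$

The closed $H$-ball of radius $2\Delta/G$ about any point of $\mathcal S_{2\Delta}$ lies in $\mathcal S_{4\Delta}$. Indeed, a ray can leave this compact set only after $f$ has reached $f^*+4\Delta$, and until then $f$ grows at rate at most $G$.

Put $s=\sqrt{8P/\Lambda}$. By (2), we have $\sigma\sqrt L\,s\le2\Delta/G$. So, on the Euclidean ball of radius $s$ about an admissible $V$, both arguments of $f$ in $\phi$ lie in $\mathcal S_{4\Delta}$. On that ball, Assumption 2 gives $\pm\nabla^2\phi\preceq\Lambda I$.

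*Step 2: the momentum stays bounded.* We claim that after $k$ iterations without a restart, $V$ is admissible and
$$\frac\Lambda2\|p\|_F^2\le\frac{2kP}T+\phi(0)-\phi(V).\tag{6}$$
By (5), this implies $\Lambda\|p\|_F^2\le8P$, that is, $\|p\|_F\le s$. The claim is clear for $k=0$. Assume it for $k-1$, and consider iteration $k$.

Steps (a)–(c) evaluate $\phi$ only within distance $s$ of the current $V$, and their updates do not increase $\phi(V)$. Hence $V$ remains admissible unless (3) fires.

During (b), let $h(\theta)=\phi(V-\theta p)+\theta P/T$. The exit condition of (a) gives $h(1)>h(0)$, and the bisection maintains
$$h(a)\le h(0)<h(b).$$
Thus $h'$ is positive somewhere in the final interval. Since $|h''|\le\Lambda\|p\|_F^2\le8P$ and $b-a\le1/(8T)$, we get $h'(a)\ge-P/T$. Equivalently,
$$\langle g_k,p\rangle\le2P/T.\tag{7}$$

The step in (d) has length at most $2\sqrt{P/\Lambda}\le s$. If $\|g_k\|_F>2\sqrt{\Lambda P}$, it lowers $\phi$ by at least
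$$2\sqrt{P/\Lambda}\,\|g_k\|_F-2P>2P .$$
By (5), the new point is then not admissible, so (3) fires.

Otherwise the step is $-g_k/\Lambda$, and it lowers $\phi$ by at least $\|g_k\|_F^2/(2\Lambda)$. By (7),
$$\frac\Lambda2\Big\|p+\frac{g_k}\Lambda\Big\|_F^2\le\frac\Lambda2\|p\|_F^2+\frac{2P}T+\frac{\|g_k\|_F^2}{2\Lambda}.$$
This proves the claim. It also shows that all queries lie in $\mathcal S_{4\Delta}$.

*Step 3: query count and output.* Each pass of the loop (a) lowers $\phi$ by at least $P/T$. By (5), there are at most $2T$ passes in the whole round. The stated query counts follow.

In the last round every $W_k$ is admissible, which gives the first part of (4). Moreover, $\sum_kg_k=\Lambda p$, so
$$\Big\|\frac1T\sum_kg_k\Big\|_{H^{-1}}\le\frac{\sqrt{8\Lambda P/\mu}}T=\frac{4G\sqrt{\kappa(\eta+\eta^2\sigma^2)}}T\le\eta\sigma G .$$
Finally, $g_k=\nabla f(K+W_k)+\eta\sigma\nabla f(K+\sigma W_k)$, and the second term has dual norm at most $\eta\sigma G$. This proves the second part of (4). ∎

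### 4.3 Application to the LQR Cost

By Theorem 1 with $\nu=\Gamma/\Delta$ and $\alpha=4\Delta$, the LQR cost satisfies Assumption 2 with
$$\rho=2+16\Gamma,\qquad G=4\rho^{3/2}\sqrt\Delta,\qquad D=4\sqrt{\rho\Delta}.$$
Its third derivative on $\mathcal S_{4\Delta}$ has norm at most $M=7\rho^{9/2}/\sqrt\Delta$. As in [11, 12], this allows us to replace an average of gradients by the gradient at the average.

**Lemma 1.** Let $\delta\in(0,1]$, and choose
$$\sigma=11\rho^{11/4}\delta^{-1/2},\qquad \eta=\frac{\delta^{3/2}}{176\,\rho^{17/4}}.\tag{8}$$
Then SRM returns $\bar K\in\mathcal S_{4\Delta}$ with $\|\nabla f(\bar K)\|_{H^{-1}}\le\delta\sqrt\Delta$. It performs $\mathcal O(\rho^{17/4}\delta^{-3/2})$ rounds, and
$$T=\mathcal O\big(\sqrt\kappa\,(1+\rho^{-5/8}\delta^{-1/4})\big).$$

*Proof.* The counts follow from Theorem 2 and $\eta\sigma^2=\frac{11}{16}\rho^{5/4}\delta^{1/2}$.

Since $D/\sigma\le2\Delta/G$, the $H$-ball of radius $D/\sigma$ about the last $K$ lies in $\mathcal S_{4\Delta}$. It contains $\bar K$ and all points $K+W_k$. Expand each $\nabla f(K+W_k)$ about $\bar K$. The linear terms cancel in the average. With $\bar W=\bar K-K$, the remainder has dual norm at most
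$$\frac M{2T}\sum_k\|W_k-\bar W\|_H^2\le\frac M{2T}\sum_k\|W_k\|_H^2\le\frac{MD^2}{2\sigma^2}=\frac{56}{121}\,\delta\sqrt\Delta .$$
Since $2\eta\sigma G=\frac12\delta\sqrt\Delta$, the assertion follows from (4). ∎

## 5 Acceleration Optimization of SLQR Problem

Throughout this section, $C=I$.

### 5.1 Global Upper Bound

**Algorithm 2: Accelerated SLQR**

**Given:** $K=K_0$ and the parameters $\mu,L,\Delta,\Gamma$.

1. While $\Gamma>10^{-10}$: run SRM from $K$ with the choice (8), where $\rho=2+16\Gamma$ and $\delta=1/\rho$. Then set $K\leftarrow\bar K$, $\Delta\leftarrow\Delta/4$ and $\Gamma\leftarrow\Gamma/4$.
2. Starting from $\hat K_0=U_0=K$, run Nesterov's iteration
$$\hat K_{j+1}=U_j-\frac{\nabla f(U_j)}{3L},\qquad U_{j+1}=\hat K_{j+1}+\frac{\sqrt{3\kappa}-1}{\sqrt{3\kappa}+1}(\hat K_{j+1}-\hat K_j).$$

**Theorem 3.** Let $\epsilon\in(0,1)$. On every SLQR instance with parameters $\mu,L,\Delta,\Gamma$, Algorithm 2 queries only stabilizing gains. It reaches a gain with $f-f^*\le\epsilon\Delta$ after
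$$\mathcal O\Big(\sqrt\kappa\,\big[(1+\Gamma)^6+\log(1/\epsilon)\big]\Big)$$
gradient evaluations and $\mathcal O\big((1+\Gamma)^6\sqrt\kappa\log(2\kappa)\big)$ cost evaluations.

*Proof.* Consider one call of SRM. Lemma 1 and assertion 4 of Theorem 1 give
$$\frac2\rho\sqrt{f(\bar K)-f^*}\le\frac{\sqrt\Delta}\rho .$$
Hence $f(\bar K)-f^*\le\Delta/4$, and the updated parameters are valid. For $\delta=1/\rho$ we have $T=\mathcal O(\sqrt\kappa)$, and the call has $\mathcal O(\rho^{23/4})$ rounds.

There are $\mathcal O(\log(2+\Gamma))$ calls, with $\rho=2+16\cdot4^{-i}\Gamma$ for $i=0,1,\dots$. Summing over the calls gives $\mathcal O((1+\Gamma)^6)$ rounds in step 1.

For step 2, let $\nu=\Gamma/\Delta$, which the updates do not change. Let $\Delta'$ be the final value of $\Delta$, so that $\nu\Delta'\le10^{-10}$. Let $\mathcal B$ be the $H$-ball about $K^*$ of radius
$$\frac1{4000\sqrt\nu}\ \ge\ 25\sqrt{\Delta'} .$$
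Apply Theorem 1 with $\alpha=1/(4\nu)$, so that $\rho=3$. The gradient bound shows that $\mathcal B\subseteq\mathcal S_\alpha$, by the ray argument in the proof of Theorem 2. The third derivative there has norm at most $4000\sqrt\nu$. Since $\nabla^2f(K^*)=2H$,
$$H\preceq\nabla^2f\preceq3H\quad\text{on }\mathcal B.\tag{9}$$
By (1) and assertion 1, we also have $\|\hat K_0-K^*\|_H^2\le3\Delta'$.

The standard estimate for Nesterov's method on a $\mu$-strongly convex, $3L$-smooth function [16, Section 2.2] is
$$f(\hat K_j)-f^*\le2\Delta'\big(1-(3\kappa)^{-1/2}\big)^j .\tag{10}$$
Its proof uses convexity and smoothness only on the segments from $U_i$ to $\hat K_i$, $\hat K_{i+1}$ and $K^*$, for $i<j$. It therefore suffices to show that all iterates stay in $\mathcal B$.

Suppose this holds up to $\hat K_j$. Then (9) and (10) give $\|\hat K_i-K^*\|_H\le2\sqrt{\Delta'}$ for $i\le j$. Hence $\|U_j-K^*\|_H\le6\sqrt{\Delta'}$. Using $H\preceq LI$ and (9),
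$$\|\hat K_{j+1}-U_j\|_H\le\tfrac13\|\nabla f(U_j)\|_{H^{-1}}\le\|U_j-K^*\|_H .$$
So $\|\hat K_{j+1}-K^*\|_H\le12\sqrt{\Delta'}$, which closes the induction. By (10), $\lceil\sqrt{3\kappa}\log(2/\epsilon)\rceil$ iterations suffice. ∎

### 5.2 Lower Bound

Lower bounds for convex quadratics do not apply directly, since an LQR cost with $B\ne0$ is not quadratic. We construct an LQR instance that has the chain structure of [15, 16] exactly.

**Theorem 4.** Let $\kappa\ge8$, $\Gamma>0$ and $\epsilon\in(0,1/6)$. Suppose a deterministic first-order method returns a gain with $f-f^*\le\epsilon\Delta$ within $N$ queries, on every single-input SLQR instance with these values of $\kappa$ and $\Gamma$. Then
$$N+1\ge\frac{\sqrt\kappa}{23}\log\frac1{6\epsilon}.$$
This holds even if each query returns both the value and the gradient.

*Proof.* Put
$$c=\sqrt{\kappa/2},\quad \zeta=\frac{c-1}{c+1},\quad \vartheta=\min\{1,2\sqrt\Gamma\},\quad q=2\vartheta+\vartheta^2,\quad n=2N+3 .$$
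Take
$$A=-I_n,\quad B=e_1,\quad R=1,\quad \Sigma^{-1}=\big(\zeta^{|i-j|}\big)_{i,j=1}^n,\quad Q=q\Sigma^{-1},\quad K_0=0 .$$
The Toeplitz matrix $(\zeta^{|i-j|})$ has a tridiagonal inverse. Its symbol is the Poisson kernel, so its spectrum lies in $[1/c,c]$.

In the coordinates $\Sigma^{-1/2}x$, the input vector $b=\Sigma^{-1/2}e_1$ has unit length, the state weight is $qI$, and the initial covariance is $I$. The stabilizing Riccati solution in these coordinates is $\vartheta bb^{\rm T}+\frac q2(I-bb^{\rm T})$. Returning to the original coordinates, we find
$$K^*=\vartheta\,[1,\zeta,\dots,\zeta^{n-1}],\qquad f(0)-f^*=\frac{\vartheta^2}2,\qquad \frac14\Sigma\preceq Y_*\preceq\frac12\Sigma,$$
together with $\beta=1$ and $\tau=1/2$. The instance therefore has parameters $\mu=1/(4c)$, $L=c/2$, $\Delta=\vartheta^2/2$ and $\Gamma$, and $L/\mu=\kappa$.

Write $s=KB$. The gain $K$ is stabilizing exactly when $s>-1$, and
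$$e^{A_Kt}=e^{-t}\Big(I-BK\int_0^te^{-s\theta}{\rm d}\theta\Big).$$
Integrating the cost gives
$$f(K)=\frac{qn}2-\frac{qs}{2+s}+\frac{K\Sigma K^{\rm T}}{2(1+s)}\Big(1+\frac q{2+s}\Big).$$
Since $\Sigma$ is tridiagonal, a gain supported on the first $t$ coordinates has a gradient supported on the first $t+1$.

Now rotate the instance by an orthogonal matrix $U=[u_1,\dots,u_n]$ with $u_1=e_1$. The parameters are unchanged, and the cost becomes $f(KU)$. We choose the columns of $U$ while the method runs.

Before query $k$, the columns $u_1,\dots,u_{2k-1}$ are fixed. Choose $u_{2k}$ so that the query lies in the span of $u_1^{\rm T},\dots,u_{2k}^{\rm T}$, and choose any orthonormal continuation $u_{2k+1}$. The answer then depends only on columns already chosen.

Treat the output as query $N+1$. In the unrotated instance it is a gain $K$ whose last entry is zero. By the Cauchy–Schwarz inequality,
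$$(K-K^*)\Sigma(K-K^*)^{\rm T}\ge\frac{(K_n^*)^2}{(\Sigma^{-1})_{nn}}=\vartheta^2\zeta^{4N+4}.$$
By hypothesis $K\in\mathcal S_\Delta$. Theorem 1 with $\nu=1/2$ gives $Y_K\succeq Y_*/3\succeq\Sigma/12$. Hence (1) yields $\epsilon\ge\zeta^{4N+4}/6$.

Finally, $c\ge2$ implies $\log(1/\zeta)\le2/(c-1)\le4/c$. Thus $N+1\ge\frac c{16}\log\frac1{6\epsilon}$, which proves the assertion. ∎

### 5.3 Indefinite and Markovian Jump Problems

In the Markovian jump problem, the data $(A_i,B_i,Q_i,R_i)$ and the gain $K_i$ depend on the observed state $i$ of a finite Markov chain $\theta(t)$ with generator $(\pi_{ij})$. Let
$$\Sigma_i=\mathbb E\big[x(0)x(0)^{\rm T}\mathbf 1_{\{\theta(0)=i\}}\big].$$
Collect all matrices block-diagonally, with $A={\rm diag}(A_i+\frac12\pi_{ii}I)$. The equation for $Y_K$ becomes
$$A_KY_K+Y_KA_K^{\rm T}+\Pi(Y_K)+\Sigma=0,\qquad \Pi(Y)_i=\sum_{j\ne i}\pi_{ji}Y_j .$$
Stability now means mean-square stability, and $X_*$ is the stabilizing solution of the coupled Riccati equations. Definition 1 is unchanged.

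**Theorem 5.** Theorem 3 also holds in each of the following settings.

1. The weight $Q$ is any symmetric matrix for which the Riccati equation has a stabilizing solution, and the rest of Assumption 1 holds.
2. The problem is a Markovian jump problem with $Q_i,R_i,\Sigma_i\succ0$ and a mean-square stabilizing $K_0$. The constants do not depend on the number of modes.

*Proof.* See Section 9.2. ∎

## 6 Acceleration Optimization of OLQR Problem

For OLQR we seek a stationary point. The size of the Euclidean gradient depends on the units of the sensors and actuators. We therefore use the natural-gradient norm
$$\mathcal N(K)=\big\|R^{-1/2}\,\nabla f(K)\,(CY_KC^{\rm T})^{-1/2}\big\|_F ,$$
which is independent of all coordinates. The algorithm never evaluates $\mathcal N$.

**Theorem 6.** Let $\epsilon\in(0,1]$ and $\rho=2+16\Gamma$. On every OLQR instance with parameters $\mu,L,\Delta,\Gamma$, one call of SRM with the choice (8) and $\delta=\epsilon/\sqrt\rho$ returns a stabilizing gain $\bar K$ with
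$$\mathcal N(\bar K)\le\epsilon\sqrt\Delta .$$
It uses $\mathcal O\big((1+\Gamma)^5\sqrt\kappa\,\epsilon^{-7/4}\big)$ gradient evaluations. The number of cost evaluations satisfies the same bound with an additional factor $\log(2\kappa/\epsilon)$. Every query is stabilizing.

*Proof.* Lemma 1 gives $\bar K\in\mathcal S_{4\Delta}$ and $\|\nabla f(\bar K)\|_{H^{-1}}\le\delta\sqrt\Delta$. By assertion 1 of Theorem 1,
$$CY_{\bar K}C^{\rm T}\succeq\rho^{-1}CY_*C^{\rm T}.$$
Hence $\mathcal N(\bar K)\le\sqrt\rho\,\delta\sqrt\Delta=\epsilon\sqrt\Delta$. The number of gradients is
$$\mathcal O\big(\sqrt\kappa\,(\rho^{17/4}\delta^{-3/2}+\rho^{29/8}\delta^{-7/4})\big)=\mathcal O\big(\sqrt\kappa\,(\rho^5\epsilon^{-3/2}+\rho^{9/2}\epsilon^{-7/4})\big).$$
Since $T=\mathcal O(\sqrt\kappa\,\epsilon^{-1/4})$, the remaining statements follow from Theorem 2. ∎

**Remark 2.** Fix $\Gamma$. To deduce the same conclusion from a Euclidean guarantee, one needs $\|\nabla f\|_F$ of order $\epsilon\sqrt{\mu\Delta}$. The Euclidean Lipschitz constants of the gradient and Hessian given by Theorem 1 have orders $L$ and $L^{3/2}/\sqrt\Delta$. The bound of [1, 9] then becomes $\kappa^{7/8}\epsilon^{-7/4}$, up to logarithms. Unlike [1], Theorem 6 gives no second-order guarantee.

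## 7 Examples

**Example 1.** Consider the triple integrator $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$ with $Q=\Sigma=I$ and $R=1$, which also appears in [1]. Its cost is not quasar-convex.

*Solution.* The stabilizing gains are those with $k_1>0$, $k_3>0$ and $k_2k_3>k_1$. The optimal gain is $K^*=[1,1+\sqrt2,1+\sqrt2]$.

The gain $K_0=[90,10,10]$ is stabilizing. The midpoint of $K_0$ and $K^*$ has $k_1=45.5$ and $k_2k_3<39$, so it is not. By compactness of the sublevel sets, the cost tends to infinity on the way from $K_0$ to $K^*$. Thus $\langle\nabla f(K),K-K^*\rangle<0$ at some $K\in\mathcal S$, which rules out the global hypotheses of [7, 8]. Theorem 3 applies from every stabilizing gain. □

**Example 2.** Let $A=A^{\rm T}\preceq-I$, $\|B\|\le1$, and $Q=\Sigma=I$, $R=I$, $C=I$, $K_0=0$, with $m$ inputs. This family includes normalized discretizations of the heat equation. Here $\Gamma$ stays bounded as the dimension and the stiffness grow.

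*Solution.* Comparison with zero input gives $X_*\preceq-\frac12A^{-1}\preceq\frac12I$. Hence $\|BK^*\|\le\frac12$, and
$$-(2\|A\|+1)I\preceq A_*+A_*^{\rm T}\preceq-I .$$
It follows that $(2\|A\|+1)^{-1}I\preceq Y_*\preceq I$ and $\beta\tau\le1$. By (1), $f(0)-f^*\le m/8$. We may therefore take
$$\Gamma=\Delta=m/8,\qquad \kappa=2\|A\|+1 .$$
For fixed $m$, Theorem 3 uses a number of queries of order $\sqrt{\|A\|}\log(2\|A\|/\epsilon)$, in every state dimension. By comparison, the explicit PL constant used in [1, 3] contains a factor of order $\|A\|^{-2}$. □

## 8 Conclusion

For each fixed value of the coordinate-free gap $\Gamma$, the dimension-free first-order complexity of SLQR has the same exponent of $\kappa$ as strongly convex minimization. In the nonconvex region, acceleration comes from the boundedness of the sublevel sets, which lets the cost serve as a proximal term in the unknown metric.

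Three questions remain open. First, the factor $(1+\Gamma)^6$ is not claimed to be sharp, and we do not know whether it can be made polylogarithmic. Second, Theorem 4 covers only deterministic methods. Third, it would be useful to add a second-order guarantee in the metric $H$ to Theorem 6 while keeping the factor $\sqrt\kappa$.

## 9 Appendix

### 9.1 Proof of Theorem 1

Change the state and input coordinates so that $Y_*=I$ and $R=I$. Then
$$A_*+A_*^{\rm T}=-\Sigma,\qquad BB^{\rm T}\preceq\beta\Sigma,\qquad I\preceq\tau\Sigma.\tag{11}$$
Put $Z=KC-K^*$ and
$$\mathcal L_Z(\Xi)=(A_*-BZ)\Xi+\Xi(A_*-BZ)^{\rm T}.$$
We use two standard facts about this operator.

- **(L1)** The matrix $A_*-BZ$ is stable if and only if $\mathcal L_Z(\Xi)\prec0$ for some $\Xi\succ0$.
- **(L2)** In that case, $-\mathcal L_Z^{-1}$ preserves the order $\preceq$.

For stable $A_*-BZ$, write $Y(Z)=-\mathcal L_Z^{-1}(\Sigma)$ and $J(Z)={\rm Tr}(ZY(Z)Z^{\rm T})$. By (1), $f(K)-f^*=J(Z)$.

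The map $K\mapsto Z$ is an affine isometry from $\|\cdot\|_H$ into $\|\cdot\|_F$, and it is onto for SLQR. It therefore suffices to prove the assertions for $J$ in the Frobenius norm. Fix $Z$ with $J=J(Z)\le\alpha$, and write $Y=Y(Z)$.

*Assertion 1.* The following computation is an eigenvector analogue of Fisher information estimates for invariant measures of diffusions; cf. [21]. Let $Yu=yu$ with $\|u\|=1$. Evaluating $\mathcal L_Z(Y)+\Sigma=0$ on $u$ and using (11), we get
$$(1-y)\,u^{\rm T}\Sigma u=2y\,u^{\rm T}BZu.\tag{12}$$
We have $\|B^{\rm T}u\|^2\le\beta\,u^{\rm T}\Sigma u$ and $y\|Zu\|^2\le J$. Squaring (12) therefore gives
$$(1-y)^2\,u^{\rm T}\Sigma u\le4\beta yJ .$$
Since $u^{\rm T}\Sigma u\ge1/\tau$, it follows that
$$y+y^{-1}\le2+4\beta\tau J\le\rho .$$
Hence $\rho^{-1}I\preceq Y\preceq\rho I$.

*Assertion 2.* By assertion 1, $\|Z\|_F^2\le\rho J\le\rho\alpha$. This gives the diameter bound.

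Let $\|V\|_F=1$ and $\omega=2\rho\sqrt\nu$. If $\pm\Xi\preceq Y$, then $\|\Xi\|\le\rho$, and (11) gives
$$\|\Sigma^{-1/2}BV\Xi\,\Sigma^{-1/2}\|\le\rho\sqrt{\beta\tau}.$$
Consequently,
$$\pm(BV\Xi+\Xi V^{\rm T}B^{\rm T})\preceq\omega\Sigma.\tag{13}$$
Taking $\Xi=Y$, we obtain $\mathcal L_{Z+sV}(Y)\preceq-(1-\omega|s|)\Sigma$. By (L1), every point of $\{J\le\alpha\}$ is the center of an open ball of stabilizing points, of the fixed radius $1/\omega$. Since $J$ is continuous on stabilizing points, the set $\{J\le\alpha\}$ is closed. Being bounded, it is compact.

*Assertion 3.* Define
$$\mathcal T(\Xi)=\mathcal L_Z^{-1}(BV\Xi+\Xi V^{\rm T}B^{\rm T}).$$
By (13) and (L2), $\pm\Xi\preceq Y$ implies $\pm\mathcal T(\Xi)\preceq\omega Y$. Subtracting the Lyapunov equations at $Z$ and $Z+sV$ gives $Y(Z+sV)=Y+s\mathcal T(Y(Z+sV))$. Hence, for $|s|<1/\omega$,
$$J(Z+sV)=\sum_{k\ge0}s^k\,{\rm Tr}\big((Z+sV)\,\mathcal T^k(Y)\,(Z+sV)^{\rm T}\big),\qquad \pm\mathcal T^k(Y)\preceq\omega^kY .$$
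For $\pm\Xi\preceq Y$ we have
$$|{\rm Tr}(U_1\Xi U_2^{\rm T})|\le\|U_1Y^{1/2}\|_F\,\|U_2Y^{1/2}\|_F .$$
Also $\|ZY^{1/2}\|_F\le\sqrt\alpha$ and $\|VY^{1/2}\|_F\le\sqrt\rho$. Thus the Taylor coefficients of $J(Z+sV)$ are bounded in absolute value by those of $(\sqrt\alpha+\sqrt\rho\,s)^2/(1-\omega s)$.

Put $\ell=\sqrt\alpha\,\rho^{-3/2}$. Since $\rho\ge4\nu\alpha$ and $\rho\ge2$, we have $\omega\le1/\ell$ and $\sqrt{\rho/\alpha}\le1/(2\ell)$. The coefficients are therefore bounded by those of
$$\alpha\,\frac{(1+s/(2\ell))^2}{1-s/\ell}=\alpha\Big(1+\frac{2s}\ell+\frac{9s^2}{4\ell^2}+\frac{9s^3}{4\ell^3}+\cdots\Big).$$
So the first three derivatives in the direction $V$ are at most
$$2\rho^{3/2}\sqrt\alpha,\qquad \tfrac92\rho^3,\qquad \tfrac{27}2\rho^{9/2}/\sqrt\alpha$$
in absolute value. By Banach's theorem [20], the norm of a symmetric multilinear form on a Euclidean space is its largest absolute value at $(V,\dots,V)$ with $V$ a unit vector. This proves assertion 3.

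*Assertion 4.* Let $X$ solve $\mathcal L_Z^*(X)+Z^{\rm T}Z=0$, where $\mathcal L_Z^*$ is the adjoint operator. Put $E=Z-B^{\rm T}X$. The usual formulas [3] give $J={\rm Tr}(X\Sigma)$ and $\nabla J=2EY$.

By (11), $\mathcal L_Z(I)=-\Sigma-BZ-Z^{\rm T}B^{\rm T}$. Taking the trace of the equation for $X$ yields
$$\|Z\|_F^2=J+2\langle B^{\rm T}X,Z\rangle .$$
This is a form of the cost-difference identity of [2]. It implies
$$2\langle E,Z\rangle=\|Z\|_F^2+J\ge2\|Z\|_F\sqrt J .$$
Hence $\|E\|_F\ge\sqrt J$, and assertion 1 gives $\|\nabla J\|_F\ge2\sqrt J/\rho$. ∎

### 9.2 Proof of Theorem 5

The proof of Theorem 3 uses the LQR problem only through (1) and Theorem 1.

In the indefinite case, (1) still follows by completing the square. The matrix $Q$ does not appear in Section 9.1, so Theorem 1 holds as well.

In the Markovian jump case, we work with block-diagonal matrices and add $\Pi$ to $\mathcal L_Z$. The existence of the stabilizing solution $X_*$, and the facts (L1) and (L2) for mean-square stability, are standard [19]. Completing the square again gives (1).

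The change of coordinates in Section 9.1 is block-diagonal, and $\Pi$ remains order-preserving after it. The first relation in (11) becomes
$$A_*+A_*^{\rm T}+\Pi(I)=-\Sigma .$$
In particular, the formula for $\mathcal L_Z(I)$ is unchanged. Equation (12) becomes
$$(1-y)\,u^{\rm T}\Sigma u+u^{\rm T}\Pi(Y-yI)u=2y\,u^{\rm T}BZu .$$
Only two cases need to be bounded. If $y\ge1$ is the largest eigenvalue of $Y$, both terms on the left are nonpositive. If $y\le1$ is the smallest eigenvalue, both are nonnegative. In either case,
$$|1-y|\,u^{\rm T}\Sigma u\le2y\,|u^{\rm T}BZu| ,$$
which is all that the proof of assertion 1 requires. The proofs of assertions 2–4 apply without change. ∎
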